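# Distributed Dual Decomposition at the Optimal Rate $T^{-3/2}$ for Agents of Bounded Local Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider convex multi-agent problems with coupling constraints. In each iteration, every agent minimizes its local Lagrangian once and exchanges one vector with each neighbor. Liu, Bose, Nguyen, Guo, Doan and Beck proved an $O(T^{-1/2})$ rate in this setting, for a metric that combines suboptimality and constraint violation. We give a deterministic method with rate $\tilde O(T^{-3/2})$ for that metric, and separately for primal suboptimality, dual suboptimality and constraint violation. No smoothness or strong convexity is assumed. The error per agent depends on the diameter of the network and on the dimension of a single agent's contribution to the constraints. It has no further dependence on the number of agents or constraints. A lower bound for span methods, a class that contains ours, shows that the exponent $3/2$ is optimal.

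## 1. Introduction

Consider $N$ agents on a connected undirected graph of diameter at most $\Delta$, where $\Delta\ge1$. They wish to solve

$$
\mathcal P:\quad \min_{x_j\in\mathbb X_j}\ \sum_{j=1}^N f_j(x_j)\quad\text{subject to}\quad \sum_{j=1}^N g_j^{\rm E}(x_j)=0,\quad \sum_{j=1}^N g_j^{\rm I}(x_j)\le 0 .
$$

The sets $\mathbb X_j\subset\mathbb R^{n_j}$ are compact and convex, $f_j$ and $g_j^{\rm I}$ are continuous and convex, and $g_j^{\rm E}$ is affine. There are $M$ coupling constraints in all. Dual decomposition asks each agent only for its best response to a vector of prices.

Liu et al. [1] analyzed the dual subgradient method with averaging of [2, 3]. Their main theorem bounds a combined error metric by $O(T^{-1/2})$ after $T$ iterations, and they deduce an $O(T^{-1/4})$ bound on the constraint violation. They regard the first rate as optimal because the dual function is nonsmooth, and they ask for separate guarantees on suboptimality and violation.

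Other work gives the following iteration counts for normalized accuracy $\epsilon$. To compare them, we allow every method to form a network-wide sum in $O(\Delta)$ iterations.

- The optimal methods for nonsmooth decentralized optimization need $O(\Delta/\epsilon+1/\epsilon^2)$ iterations [4, 5]. There are versions for time-varying graphs [6] and for affine coupling constraints [7].
- Methods that solve proximal or augmented Lagrangian subproblems need $O(\Delta/\epsilon)$ iterations [5, 8].
- Cutting planes applied to the dual need $O(\Delta M\log(1/\epsilon))$ iterations, including primal recovery [9]. The centralized method of [10] exploits summands that involve few coordinates, but its number of steps grows with their total dimension.

Thus the best exponent we know of that is uniform in $N$ and $M$ is $1$, and it matches the communication lower bounds in [4, 6]. However, the hard instances there give a single agent a function of $\Omega(1/\epsilon)$ coordinates. Agents in resource allocation are often small. We measure their size by a *local dimension* $d$, which for affine constraints is at most $1+\max_j n_j$.

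Our first contribution is a method that needs

$$
\tilde O\big((\Delta+d)\,d^{1/3}\epsilon^{-2/3}\big)
$$

iterations, and never more than $O(\Delta/\epsilon+1/\epsilon^2)$. It applies to every instance of $\mathcal P$. Section 2 states the result, Section 3 proves it, and Section 4 evaluates $d$ for the grid problems of [1]. Our second contribution is a lower bound, proved in Appendix A. It matches the exponent for every $d$. When $d\le\Delta$, it matches the whole bound up to logarithms.

Several ingredients come from earlier work. The outer loop is an accelerated level method in the style of Lan [11], with inexact tangents as in [12]. Charging a failed smoothness test to a bounded matrix quantity follows the "smooth until proven guilty" idea of Karmarkar, O'Carroll and Sidford for matrix games [13]. Predicting with the mean of a log-concave distribution, and comparing that distribution with a Gaussian, come from online learning [14, 15]. Cube-root complexities are also known for quadratics with bounded trace [16] and for highly parallel optimization [17]. The latter has depth $\tilde O(M^{1/3}\epsilon^{-2/3})$ in the *ambient* dimension $M$, with polynomially many queries per round.

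## 2. A dual level method with a learned metric

Let $g_j=(g_j^{\rm E},g_j^{\rm I})$, $f(x)=\sum_jf_j(x_j)$ and $g(x)=\sum_jg_j(x_j)$. Fix $G>0$ with $\|g_j\|\le G$ on $\mathbb X_j$ for all $j$. Let $\mathbb Z=\mathbb R^{M^{\rm E}}\times\mathbb R_+^{M^{\rm I}}$, with Euclidean projection $\pi_{\mathbb Z}$. Define

$$
\mathcal L_j(x_j,z)=f_j(x_j)+z^\top g_j(x_j),\qquad \mathcal D_j(z)=\min_{x_j\in\mathbb X_j}\mathcal L_j(x_j,z),
$$

and write $\mathcal L$ and $\mathcal D$ for their sums over $j$. As in [1], we assume that $\mathcal L$ has a saddle point $(x^\star,z^\star)$, and we denote the optimal value by $\mathcal P^\star$. For a parameter $\eta>0$, the metric of [1–3] is

$$
\mathscr V_T(x,z)=f(x)-\mathcal D(z)+\frac{\eta T}{2N}\big\|\pi_{\mathbb Z}[g(x)]\big\|^2 .
$$

**Local dimension.** Let $I_j$ index the components of $g_j$ that are not affine, and let $e_i$ be the coordinate vectors of $\mathbb R^M$. Put

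$$
\mathbb Z_j=\{u: u_i\ge0\ \text{ for } i\in I_j\}\supseteq\mathbb Z,\qquad V_j=\operatorname{span}\big(g_j(\mathbb X_j)\cup\{e_i:i\in I_j\}\big).
$$

The function $\mathcal L_j(\cdot,u)$ is convex for every $u\in\mathbb Z_j$. The local dimension is $d=\max\{1,\max_j\dim V_j\}$. Note that $\dim V_j$ is at most $n_j+1+|I_j|$, and at most the number of constraints in which agent $j$ appears. Only agent $j$ needs to know $V_j$.

**Iterations.** In one iteration, each agent may minimize $\mathcal L_j(\cdot,u)$ for one $u\in\mathbb Z_j$ and then send $M+1$ numbers to each neighbor. We call the minimizer a *response*. The agents know $N,G,d,\Delta$ and a breadth-first spanning tree. They can therefore all obtain a sum of local vectors in $2\Delta$ iterations. Arithmetic is not counted.

**The gap.** Put $\mu=1/(\eta T)$ and $\phi=-\mathcal D/N$. Let $\omega(u)=\frac\mu2\|u\|^2$ on $\mathbb Z$, and $\omega=+\infty$ elsewhere. Define

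$$
Q(x)=\min_u\Big\{-\tfrac1N\mathcal L(x,u)+\omega(u)\Big\}.
$$

The minimum is attained at $c(x)=\pi_{\mathbb Z}[g(x)]/(N\mu)$. Substituting this point gives, for $z\in\mathbb Z$,

$$
\operatorname{gap}(x,z):=\phi(z)+\omega(z)-Q(x)=\tfrac1N\mathscr V_T(x,z)+\tfrac\mu2\|z\|^2. \tag{1}
$$

**Polls.** For $h>0$, $y\in\mathbb R^M$ and $X_j\in\mathbb X_j$, define the Moreau envelopes

$$
F_j(y)=\min_{u\in\mathbb Z_j}\Big\{-\mathcal D_j(u)+\frac{\|u-y\|^2}{2h}\Big\},\qquad
F_j^{X_j}(y)=\min_{u\in\mathbb Z_j}\Big\{-\mathcal L_j(X_j,u)+\frac{\|u-y\|^2}{2h}\Big\}.
$$

Both are convex and differentiable, and the second has a closed form. Let $F=\frac1N\sum_jF_j$.

In a *poll at $y$* with tolerance $\delta$, each agent finds $X_j\in\mathbb X_j$ with $F_j^{X_j}(y)\ge F_j(y)-\delta$. Step (a) of the proof shows how to do this with responses alone. By summation, all agents then learn $f(X)$, $g(X)$ and the affine tangent $\ell$ of $\frac1N\sum_jF_j^{X_j}$ at $y$.

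**Stages.** The method runs in stages, each of which reduces a bound $\Gamma$ on the gap. Given $\Gamma$, put $\kappa=G^2/(\mu\Gamma)$ and

$$
K(m)=m+\Big\lceil\min\Big\{\frac{1024\kappa}{m},\ \sqrt{\frac{d\kappa\log\kappa}{m}}\Big\}\Big\rceil . \tag{2}
$$

Choose an integer $m\ge1$ that minimizes

$$
K(m)\big(\Delta+\min\{m,\ d\log 2m\}\big). \tag{3}
$$

Set

$$
K=K(m),\qquad h=\frac{\Gamma}{4G^2},\qquad \delta=\frac{\Gamma}{16m},\qquad L=\mu mK .
$$

For a finite set $\mathcal B$ of primal points, let

$$
B(\mathcal B)=\min_u\ \max_{X\in\mathcal B}\Big\{-\tfrac1N\mathcal L(X,u)+\omega(u)\Big\}. \tag{4}
$$

We write $\|s\|_H^2=s^\top Hs$ and $[t]_+=\max\{t,0\}$.

> **Algorithm 1.** Start with $z=0$, the responses $x$ to the price $0$, and $\Gamma=G^2/(2\mu)$. Repeat the following stage.
>
> 1. Set $\mathcal B=\{x\}$, $U=Q(x)+\Gamma$, $\lambda=Q(x)+\Gamma/4$ and $E=0\in\mathbb R^{M\times M}$. Let $p$ be the density of $\mathcal N\big(c(x),\frac{m\Gamma}{32L}I\big)$.
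> 2. While $U-B(\mathcal B)>3\Gamma/4$:
>    - Let $v$ be the mean of $p$. Set $y=z+(v-z)/m$ and $H=LI+\frac{256}{h}E$.
>    - Poll at $y$ to obtain $X$ and $\ell$. Add $X$ to $\mathcal B$.
>    - Let $z^+$ minimize $\ell(u)+\omega(u)+\frac12\|u-y\|_H^2$. Let $U^+$ be the minimum value plus $3\delta$, and put $s=z^+-y$.
>    - Poll at $z^+$ to obtain the tangent $\ell^+$. Then take the first applicable step below.
>    - *Metric step.* If $\ell^+(z^+)-\ell(z^+)>\frac12\|s\|_H^2+2\delta$, let $w$ be the unit vector along $(I-E)(\nabla\ell^+-\nabla\ell)$, and set $E\leftarrow E+ww^\top$.
>    - *Descent step.* If $U^+\le U-\delta$, set $(z,U)\leftarrow(z^+,U^+)$.
>    - *Cut step.* Otherwise, let $a(u)=\ell(z^+)+\omega(z^+)-s^\top H(u-z^+)$ and $\psi(u)=[a(u)-\lambda]_+/(a(v)-\lambda)$. Multiply $p$ by $e^{-\psi}$ and normalize.
> 3. Replace $x$ by the convex combination of $\mathcal B$ whose weights are optimal multipliers in (4). Set $\Gamma\leftarrow7\Gamma/8$.

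Agent $j$ stores only its own block of each primal point. Everything else is determined by network-wide sums, so each agent can keep an identical copy. Let $(x(T),z(T))$ be the pair that starts the stage in progress at the end of iteration $T$.

**Theorem 1.** *Let $\Lambda=\log(2dT)$ and*

$$
\varepsilon_T^2=\min\left\{\frac1T+\frac{\Delta^2}{T^2},\quad \frac{d\Lambda\Delta}{T}\Big(\frac1T+\frac{\Delta^2}{T^2}\Big),\quad \frac{d\Lambda(\Delta+d\Lambda)^3}{T^3}\right\}. \tag{5}
$$

*There is an absolute constant $C$ such that, for every $T\ge1$ and $\eta>0$, Algorithm 1 satisfies*

$$
\mathcal P^\star-\mathcal D(z(T))-\frac{N\|z^\star\|^2}{2\eta T}\ \le\ \mathscr V_T(x(T),z(T))\ \le\ C\,\eta T\,NG^2\varepsilon_T^2 . \tag{6}
$$

*If $\eta=R/(GT\varepsilon_T)$ for an arbitrary $R>0$, then*

$$
\begin{aligned}
\big\|\pi_{\mathbb Z}[g(x(T))]\big\|&\le C\,NG\Big(1+\frac{\|z^\star\|}{R}\Big)\varepsilon_T,\\
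\max\big\{|\mathscr V_T|,\ |f(x(T))-\mathcal P^\star|,\ \mathcal P^\star-\mathcal D(z(T))\big\}&\le C\,NG\,\frac{(R+\|z^\star\|)^2}{R}\,\varepsilon_T .
\end{aligned} \tag{7}
$$

For fixed $d$ and $\Delta$, every quantity in (7) is $O(T^{-3/2}\log^2T)$, and no knowledge of $z^\star$ is needed.

The upper bound proved in [1] is of order at least $\eta N^{3/2}G^2/(1-\sigma_2)$, where $\sigma_2$ is the second singular value of the gossip matrix. In (6), the factor $\sqrt N/(1-\sigma_2)$ is replaced by $T\varepsilon_T^2=\tilde O(T^{-2})$. The first term of (5) is the dimension-free rate of [4, 5]. The second improves on it as soon as $T>d\Lambda\Delta$, and the third gives the exponent $3/2$.

To state the lower bound, we adapt the black-box model of [4, 6] to problems with equality constraints. A *span method* obeys two rules:

- Every price that an agent queries lies in the span of those vectors $g_k(X_k)$, from earlier responses, that have had time to reach it.
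- Every agent outputs a convex combination of its own responses.

Message size and arithmetic are unrestricted. Algorithm 1 and the method of [1] are both span methods.

**Theorem 2.** *Let $d\ge1$ and $T\ge\Delta\ge2$ be integers. There is an equality-constrained instance with local dimension at most $d$, on a graph of diameter $\Delta$, and a rule for choosing responses, such that the output $x$ of every span method after $T$ iterations satisfies*

$$
\|g(x)\|^2\ge2^{-14}N^2G^2\min\Big\{\frac{\Delta^2}{T^2},\ \frac{d\Delta^3}{T^3}\Big\}.
$$

*On this instance, $\mathscr V_T(x,z)\ge\frac{\eta T}{2N}\|g(x)\|^2$ for every $z$.*

For $T\ge\Delta\ge2$, the rate (5) is therefore optimal among span methods, up to powers of $\Lambda$, whenever $d\le\Delta$ or $T\le\Delta^2$. Its exponent in $T$ is optimal for every fixed $d$ and $\Delta\ge 2$.

## 3. Proof of Theorem 1

Let $P_j$ be the orthogonal projector onto $V_j$, and put $S=\frac1N\sum_jP_j$. The algorithm never forms $S$. We need only

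$$
0\preceq S\preceq I,\qquad \operatorname{tr}S\le d .
$$

We use three standard results.

- **Grünbaum's inequality** [18, Lemma 5.12]. A log-concave density gives mass at least $1/e$ to every closed halfspace that contains its mean.
- **Center-of-gravity method** [19, Theorem 2.1]. Suppose a convex function varies by at most $A$ on a convex body of dimension at most $d$. After $n$ queries, the best value found is within $A(1-1/e)^{n/d}$ of the minimum, for any choice of subgradients.
- **Frank–Wolfe method** [20, Theorem 1]. On a compact convex set, $n\ge1$ steps maximize a concave function with curvature constant $C_f$ to within $2C_f/(n+2)$.

All constants hidden in $O(\cdot)$ below are absolute.

### 3.1 Upper bounding $\mathscr V_T$

Consider a stage that starts with $\operatorname{gap}(x,z)\le\Gamma$ and $\kappa\ge2$. Put

$$
\rho=\frac{256}{hL}=\frac{1024\kappa}{mK}.
$$

The proof has four steps.

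(a) A poll at $y$ takes $O(\Delta+\min\{m,d\log2m\})$ iterations. Its output satisfies

$$
\ell\le F\ \text{ on }\mathbb R^M,\qquad \ell\le-\tfrac1N\mathcal L(X,\cdot)\ \text{ on }\mathbb Z,\qquad F(y)\le\ell(y)+\delta, \tag{8}
$$

$$
F(y+w)\le\ell(y+w)+2\delta+\tfrac1h\,w^\top Sw\qquad\text{for all }w. \tag{9}
$$

(b) The number $k$ of metric steps is at most $d\rho$, and it is zero if $\rho<1$.

(c) Whenever the loop condition holds, the stage has so far made at most $4m$ descent steps and at most $80K+5k\log(1+\rho)$ cut steps.

(d) The stage ends after $O(K)$ polls with gap at most $7\Gamma/8$. Summing the costs of the stages gives the upper bound in (6).

**Step (a). Implementing a poll.** Both $\mathcal L_j(X_j,\cdot)$ and $\mathbb Z_j$ are invariant under translations orthogonal to $V_j$. Hence so are $\mathcal D_j$ and $F_j$. Write $q(u)=\|u-y\|^2/(2h)$, and let $\bar y\in y+V_j$ be the projection of $y$ onto $\mathbb Z_j$. Note that $hG^2/\delta=4m$.

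It suffices to find responses $X^i$ and convex weights $\alpha_i$ with

$$
\min_{u\in\mathbb Z_j}\Big\{-\sum_i\alpha_i\mathcal L_j(X^i,u)+q(u)\Big\}\ge F_j(y)-\delta. \tag{10}
$$

Indeed, $\mathcal L_j(\cdot,u)$ is convex for $u\in\mathbb Z_j$, so $X_j=\sum_i\alpha_iX^i$ then meets the requirement of the poll. The agent uses the cheaper of two procedures.

The first procedure maximizes the concave function

$$
(\xi,\gamma)\mapsto\min_{u\in\mathbb Z_j}\{-\xi-\gamma^\top u+q(u)\}
$$

over the convex hull of $\{(f_j(X),g_j(X)):X\in\mathbb X_j\}$. By the minimax theorem, the maximum is $F_j(y)$. The gradient is $(-1,-u_\gamma)$, where $u_\gamma$ is the projection of $y+h\gamma$ onto $\mathbb Z_j$. A Frank–Wolfe step therefore costs one response, at the price $u_\gamma$. Since $u_\gamma$ is $h$-Lipschitz in $\gamma$, the curvature constant is at most $4hG^2$. Starting from the response at $\bar y$, we obtain (10) after $32m$ steps.

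The second procedure applies the center-of-gravity method to $-\mathcal D_j+q$ on

$$
\Omega=\{u\in\mathbb Z_j\cap(y+V_j):\ q(u)\le q(\bar y)+2hG^2\},
$$

which is a convex body in $y+V_j$. If $V_j=\{0\}$, one response suffices. Let $X^1,\dots,X^n$ be the responses, and put $\hat\Psi=\max_i\{-\mathcal L_j(X^i,\cdot)\}+q$.

The maximum in $\hat\Psi$ is $G$-Lipschitz, and $q(u)-q(\bar y)\ge\|u-\bar y\|^2/(2h)$ on $\mathbb Z_j$. Thus $\Omega$ lies within distance $2hG$ of $\bar y$, and $\hat\Psi$ varies by at most $6hG^2$ on $\Omega$. The minimizer $u$ of $\hat\Psi$ over $\mathbb Z_j$ lies in $y+V_j$ and satisfies $q(u)-q(\bar y)\le G\|u-\bar y\|$. Hence $\|u-\bar y\|\le2hG$ and $u\in\Omega$.

The observed values and subgradients are also valid for $\hat\Psi$, so the same run is a center-of-gravity run for $\hat\Psi$. Every observed value is at least $F_j(y)$. Therefore

$$
\min_{\mathbb Z_j}\hat\Psi\ge F_j(y)-6hG^2(1-1/e)^{n/d}\ge F_j(y)-\delta
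$$

once $n\ge3d\log(24m)$. The minimax theorem supplies the weights in (10).

The summations take $O(\Delta)$ further iterations, which proves the cost bound. The inequalities (8) hold because $F_j^{X_j}\le F_j$ everywhere and $F_j^{X_j}\le-\mathcal L_j(X_j,\cdot)$ on $\mathbb Z_j$.

To prove (9), use $F_j(y\pm w)=F_j(y\pm P_jw)$. Insert the minimizer that defines $F_j(y)$ into both of these envelopes. The parallelogram law, averaged over $j$, gives

$$
F(y+w)+F(y-w)\le2F(y)+\tfrac1h\,w^\top Sw .
$$

Now apply $F(y-w)\ge\ell(y-w)$ and $F(y)\le\ell(y)+\delta$.

**Step (b). Counting metric steps.** Suppose inductively that $E$ is an orthogonal projector. At a metric step, put

$$
r=\nabla\ell^+-\nabla\ell,\qquad D=\ell^+(z^+)-\ell(z^+).
$$

The test gives $D>2\delta$ and $\|s\|_H^2<2D$. Hence

$$
\|s\|^2\le\frac{2D}{L},\qquad \|Es\|^2\le\frac{Dh}{128}. \tag{11}
$$

By (8), $D-r^\top s=\ell^+(y)-\ell(y)\le\delta$. Therefore $r^\top s\ge D/2$.

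For any vector $w$, combine $\ell(z^+-w)\le F(z^+-w)$ with (9) for the poll at $z^+$. This gives

$$
r^\top w\le D+2\delta+\tfrac1h\,w^\top Sw\le2D+\tfrac1h\,w^\top Sw .
$$

The same inequality holds for all real multiples of $w$, so

$$
(r^\top w)^2\le\frac{8D}{h}\,w^\top Sw . \tag{12}
$$

Take $w=Es$ in (12), and use $S\preceq I$ and (11). We get $r^\top Es\le D/4$. Thus $r_\perp=(I-E)r$ satisfies $r_\perp^\top s\ge D/4$, and (11) yields $\|r_\perp\|^2\ge DL/32>0$. The update is therefore well defined, and $E$ remains an orthogonal projector.

Now take $w=r_\perp/\|r_\perp\|$ in (12):

$$
w^\top Sw\ge\frac{h\|r_\perp\|^2}{8D}\ge\frac{hL}{256}=\frac1\rho .
$$

The vectors added during the stage are orthonormal, so $k/\rho\le\operatorname{tr}S\le d$. If $\rho<1$, no such vector exists, because $S\preceq I$.

**Step (c). Counting descent steps and cut steps.** Each $\mathcal D_j$ is $G$-Lipschitz and $hG^2/2=\Gamma/8$. Therefore

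$$
\phi-\Gamma/8\le F\le\phi\qquad\text{on }\mathbb Z. \tag{13}
$$

Throughout the stage,

$$
F(z)+\omega(z)\le U. \tag{14}
$$

Initially, this follows from (13) and the bound on the gap. At a descent step, the condition for a metric step is false. Then (8) gives

$$
F(z^+)\le\ell^+(z^+)+\delta\le\ell(z^+)+\tfrac12\|s\|_H^2+3\delta,
$$

which preserves (14).

Let $Q_0$ and $c_0$ be the values of $Q(x)$ and $c(x)$ at the start of the stage. We always have $B(\mathcal B)\ge Q_0$ and $U\le Q_0+\Gamma$. The loop condition therefore implies

$$
B(\mathcal B)<\lambda,\qquad U>\lambda+\Gamma/2 . \tag{15}
$$

In particular, $U$ has fallen by less than $\Gamma/4=4m\delta$. This bounds the number of descent steps.

Next we show that every cut has a margin. The optimality of $z^+$ gives $-Hs\in\partial(\ell+\omega)(z^+)$, so $a\le\ell+\omega$ everywhere. By (8) and (14), $a(z)\le U$. Since the step is not a descent step,

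$$
a(y)=U^+-3\delta+\tfrac12\|s\|_H^2>U-4\delta+\tfrac12\|s\|_H^2 .
$$

We also have $a(v)=m\,a(y)-(m-1)a(z)$ and $\|s\|_H=\|\nabla a\|_{H^{-1}}$. With (15), these give

$$
a(v)-\lambda\ \ge\ \frac\Gamma4+\frac m2\|s\|_H^2\ \ge\ \sqrt{\frac{m\Gamma}{2}}\ \|\nabla a\|_{H^{-1}} . \tag{16}
$$

In particular, $a(v)>\lambda$. So $\psi$ is well defined, nonnegative and convex, and $p$ stays log-concave.

Fix a moment at which the loop condition holds. Let $(a_t,v_t,\psi_t)$, for $t=1,\dots,n$, describe the cuts made so far, and let $p_0$ be the initial Gaussian.

We have $\psi_t\ge1$ on the set $\{a_t\ge a_t(v_t)\}$. By Grünbaum's inequality, this set has mass at least $1/e$ just before cut $t$. Each normalizing factor is thus at most $1-e^{-1}(1-e^{-1})<e^{-1/5}$. Multiplying these factors gives

$$
-\log\mathbb E_{p_0}\,e^{-\sum_t\psi_t}\ge n/5 . \tag{17}
$$

To bound the left side from above, let $\bar u$ attain the current minimum in (4). By (8) and (15), $a_t(\bar u)\le\lambda$ for all $t$. The initial point belongs to $\mathcal B$, so strong convexity gives $Q_0+\frac\mu2\|\bar u-c_0\|^2\le\lambda$. Hence $\|\bar u-c_0\|^2\le\Gamma/(2\mu)$.

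Let $\bar H=L(I+\rho E)$, with the current $E$. This matrix dominates every earlier $H$ of the stage. Consider

$$
\nu=\mathcal N\Big(\bar u,\ \frac{m\Gamma}{32}\bar H^{-1}\Big).
$$

Under $\nu$, the variable $a_t-\lambda$ is Gaussian with nonpositive mean. By (16), its standard deviation is at most $(a_t(v_t)-\lambda)/4$. Hence

$$
\mathbb E_\nu\psi_t\le\frac1{4\sqrt{2\pi}}<\frac1{10}.
$$

The formula for the relative entropy of two Gaussians gives

$$
\begin{aligned}
\mathrm{KL}(\nu\|p_0)&=\frac{\operatorname{tr}(L\bar H^{-1})-M}{2}+\frac{16L}{m\Gamma}\|\bar u-c_0\|^2+\frac12\log\det(\bar H/L)\\
&\le 8K+\frac k2\log(1+\rho).
\end{aligned}
$$

By Jensen's inequality, the left side of (17) is at most $\sum_t\mathbb E_\nu\psi_t+\mathrm{KL}(\nu\|p_0)$. Therefore

$$
\frac n5\le \frac n{10}+8K+\frac k2\log(1+\rho),
$$

which is the claimed bound on $n$.

**Step (d). Combining the counts.** By (b) and (c), the loop runs at most

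$$
1+4m+80K+k\big(1+5\log(1+\rho)\big)
$$

times. If the first entry attains the minimum in (2), then $\rho<1$ and $k=0$. Otherwise $mK^2\ge d\kappa\log\kappa$, so $k\le1024K/\log\kappa$, while $1+5\log(1+\rho)=O(\log\kappa)$. In both cases there are $O(K)$ polls. By (a), the length of the stage is at most a constant times (3).

At the end of the stage, the minimax theorem and the convexity of $\mathcal L(\cdot,u)$ for $u\in\mathbb Z$ give $Q(x)\ge B(\mathcal B)$. By (13) and (14),

$$
\operatorname{gap}(x,z)\le U+\Gamma/8-B(\mathcal B)\le7\Gamma/8 .
$$

The pair that starts the algorithm has $f(x)=\mathcal D(0)$, so its gap is at most $G^2/(2\mu)$ by (1). By induction, every stage starts with gap at most $\Gamma$. The values of $\kappa$ are $2(8/7)^i$ for $i=0,1,\dots$.

Put $\kappa'=d\kappa\log\kappa$. Evaluate (3) at

$$
m=\lceil\sqrt\kappa\rceil,\qquad m=\min\{\Delta,\lceil\kappa'^{1/3}\rceil\},\qquad m=\lceil\kappa'^{1/3}\rceil .
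$$

These choices show that the length of a stage is at most a constant times each of

$$
\Delta\sqrt\kappa+\kappa,\qquad \Delta\kappa'^{1/3}+\sqrt{\Delta\kappa'},\qquad \kappa'^{1/3}(\Delta+d\log2\kappa'). \tag{18}
$$

Each expression grows by a factor of at least $(8/7)^{1/3}$ from one stage to the next. Up to a constant, it therefore also bounds the total length of all stages up to and including the current one.

Let $\kappa$ belong to the stage in progress at the end of iteration $T$. Then $T$ is at most a constant times each expression in (18). If $\kappa\ge T^3$, then $1/\kappa=O(\varepsilon_T^2)$ immediately. Otherwise $\log\kappa$ and $\log2\kappa'$ are $O(\Lambda)$, and solving the three inequalities for $1/\kappa$ gives the three terms of (5). In either case, (1) yields

$$
\mathscr V_T\le N\Gamma=\frac{\eta TNG^2}{\kappa}=O(\eta TNG^2\varepsilon_T^2).
$$

### 3.2 Lower bounding $\mathscr V_T$ and separating the errors

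Write $x=x(T)$, $z=z(T)$, $\beta=\eta T$, $\zeta=\|z^\star\|$ and $\vartheta=\|\pi_{\mathbb Z}[g(x)]\|/N$. As in [1], the saddle point property gives

$$
\mathcal P^\star\le\mathcal L(x,z^\star)\le f(x)+N\zeta\vartheta .
$$

Consequently,

$$
\mathscr V_T\ge\mathcal P^\star-\mathcal D(z)+N\Big(\frac\beta2\vartheta^2-\zeta\vartheta\Big). \tag{19}
$$

Minimizing over $\vartheta$ proves the lower bound in (6).

Since $\mathcal D(z)\le\mathcal P^\star$, inequality (19) and the upper bound in (6) give $\frac\beta2\vartheta^2-\zeta\vartheta\le C\beta G^2\varepsilon_T^2$. Hence

$$
\vartheta\le\frac{2\zeta}{\beta}+\sqrt{2C}\,G\varepsilon_T .
$$

Moreover,

$$
-N\zeta\vartheta\le f(x)-\mathcal P^\star\le\mathscr V_T,\qquad 0\le\mathcal P^\star-\mathcal D(z)\le\mathscr V_T+\frac{N\zeta^2}{2\beta}.
$$

Substituting $\beta=R/(G\varepsilon_T)$ and enlarging $C$ proves (7). ∎

## 4. Local Dimension in Grid Optimization

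All coupling constraints in the three applications of [1] are affine.

- *Tie-line scheduling.* An area enters the coupling constraints only through its boundary phase angles. Hence $d$ is at most one more than the largest number of boundary buses in an area, whatever the internal size of the areas.
- *Coordination of distributed energy resources.* Orient the radial feeder toward the substation. Each bus then owns at most one line and six variables. Hence $d\le7$ for every feeder, while $M$ is about $3N$.
- *Transmission and distribution coordination.* The system operator's block grows with the transmission network, so $d$ is not uniformly bounded. The first term of (5) still applies without any dependence on dimension.

## 5. Concluding Remarks

When individual agents have bounded dimension, the worst-case rate of dual decomposition is $T^{-3/2}$ up to logarithms, uniformly in the numbers of agents and constraints. The reason is that the smoothed dual function has only a few directions of high curvature. The method discovers these directions and pays a logarithmic cost for each.

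The result has limits. It concerns a new algorithm, and does not speed up the algorithm of [1]. Our method uses exact sums over a tree, stores past cuts and computes centroids, so it saves responses and communication at the cost of much heavier arithmetic. When $T$ is well above $M\Delta$, ordinary cutting planes are faster, so the gain over all the methods listed in Section 1 is for $d\ll M$. The lower bound covers span methods, and not schemes in which agents disclose their problem data.

Two questions remain open here. One is the exact dependence on $d$ when $d>\Delta$ and $T>\Delta^2$. The other is whether the same rate can be attained by gossip on time-varying graphs.

## Appendix A. The exponent $3/2$ cannot be improved by span methods

We prove Theorem 2 by splitting a chain between distant agents, as in [4, 6]. Here the chain is divided among many agents, so that each holds at most $d$ links.

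**The instance.** Put

$$
n=\lceil T/\Delta\rceil,\qquad b=\min\{d,n\},\qquad q=\lceil n/b\rceil,\qquad M=2qb .
$$

Then $2n\le M\le4n$. For $i=1,\dots,M$, define link $i$ to be the vector $l_i=e_{i+1}-e_i$, where $e_{M+1}=0$. Split the odd links into $q$ groups of size $b$, and do the same for the even links.

All costs are zero and all constraints are equalities. There are three kinds of agents.

- For each group $J$, there are $\Delta$ agents with $\mathbb X_j=[-1,1]^J$ and $g_j(x_j)=\sum_{i\in J}x_{j,i}\,l_i$.
- There are $\Delta$ source agents with the constant contribution $g_j=e_1/2$.
- There are $\Delta-1$ relay agents with $g_j=0$, arranged in a path.

Attach the sources and the holders of odd links as leaves at one end of the path. Attach the holders of even links at the other end.

The graph has diameter $\Delta$, the local dimension is $b\le d$, and $N\le4q\Delta$. Links of equal parity have disjoint supports, so we may take $G^2=2b$.

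Setting every link variable to $1/2$ is feasible. The links form a basis, so $0$ is interior to the range of $g$. Thus $\mathcal P^\star=0$, and $z^\star=0$ is the unique dual solution. Since $f=0$ and $\mathcal D\le0$, the claim about $\mathscr V_T$ follows.

Let a response to the price $u$ set $x_{j,i}=0$ whenever $u^\top l_i=0$. We say that a response *uses* link $i$ if $x_{j,i}\ne0$.

**Progress along the chain.** Let $t_i$ be the first iteration in which a response uses a link of index at least $i$. Before iteration $t_{i+1}$, all response vectors are supported on the first $i+1$ coordinates. Hence so are all prices queried in that iteration.

The link newly used at time $t_{i+1}$ must therefore be $i+1$, and the price must have a nonzero coordinate $i+1$. That coordinate can only come from an earlier response that uses link $i$. Such a response was made at distance $\Delta$, so $t_{i+1}\ge t_i+\Delta$. It follows that $t_M\ge1+(M-1)\Delta>T$.

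**The violation.** The output does not use link $M$. The coordinates of every other link sum to zero, so the coordinates of $g(x)$ sum to $\Delta/2$. Thus $\|g(x)\|^2\ge\Delta^2/(4M)$. Since $N^2G^2\le8\Delta^2M^2/b$ and $n\le2T/\Delta$,

$$
\frac{\|g(x)\|^2}{N^2G^2}\ge\frac{b}{32M^3}\ge\frac{\min\{d,n\}}{2^{11}n^3}\ge2^{-14}\min\Big\{\frac{d\Delta^3}{T^3},\frac{\Delta^2}{T^2}\Big\}. \qquad ∎
$$

**Algorithm 1 is a span method.** With equality constraints only, $\mathbb Z=\mathbb Z_j=\mathbb R^M$. Let $W$ be the span of the sums $g(X)$ computed so far. By induction, $W$ contains $z$, $c(x)$, the range of $E$ and the gradients of all cuts. Indeed, $p$ is symmetric under reflection through $W$, so $v,y\in W$. After the poll at $y$ we have $\nabla\ell=-g(X)/N\in W$, and $H$ preserves $W$, so $z^+\in W$.

Within a poll, the Frank–Wolfe prices lie in $y$ plus the span of the agent's earlier response vectors. The same holds for the center-of-gravity prices by symmetry, because $\Omega$ is a ball centered at $y$. Finally, every primal point is a convex combination of responses.
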